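# The Implicit Super-Twisting Controller: Exact Gain Condition and Sharp Actuator Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit super-twisting controller of Seeber and Andritsch is studied for a scalar integrator with sampling time $T$, exact samples, and a disturbance with slope bound $L$. Without saturation, a gain condition is derived that is necessary and sufficient for reaching the optimal accuracy $LT^2$ in finite time, for every $T$. Its threshold is the continuous-time one, but equality is allowed. For an input bound $U$ and a disturbance bound $W$, the conditioned controller is proven to attain this accuracy if $U>W+\frac34LT$ and its gains satisfy $k_2>L$ and $k_1\ge2\sqrt L$. The factor $\frac34$ cannot be reduced when $W\ge\frac32LT>0$. Back-calculation in place of conditioning is shown to give the optimal accuracy for every $U>W$ under the gain condition of the unsaturated loop.

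## 1 Introduction

The super-twisting controller (STC) of Levant (1993) compensates Lipschitz disturbances with a continuous control signal. Its admissible gains are known exactly in continuous time. Levant (1998) described them by means of a majorant trajectory, and Seeber and Horn (2018) and Fomichev and Vysotskii (2023) gave necessary and sufficient criteria in closed form.

Less is known under sampling. Building on Acary and Brogliato (2010), Brogliato et al. (2020) discretized the STC implicitly. Andritsch et al. (2024) modified that scheme so that it also rejects unbounded disturbances. Seeber and Andritsch (2025) proved that the modified controller converges globally and has the best possible worst-case error. Their proof carries the quasiconvex Lyapunov function of Seeber and Horn (2017) over to discrete time. Convexity also underlies the later computer-assisted analysis of a higher-order controller by Zapf et al. (2026a); see also Zapf et al. (2026b).

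For bounded inputs, Seeber and Reichhartinger (2020) combined the STC with the conditioning technique of Hanus et al. (1987). Seeber and Andritsch (2025) discretized this controller as well and proved the same error bound for it. Anti-windup schemes for other discrete-time STCs were considered by Reichhartinger et al. (2023), without a global convergence proof for the disturbed loop.

The two convergence theorems of Seeber and Andritsch (2025) appear to be the strongest available for these controllers, and both are restrictive. Without saturation, the required proportional gain grows with the integral gain, whereas the continuous-time threshold tends to zero. With saturation, the actuator needs a margin that grows with the integral gain, and the required proportional gain diverges as this margin is approached.

The present paper strengthens both theorems. For the unsaturated controller, the set of admissible gains is determined exactly. For the conditioned controller, the earlier conditions are relaxed, a gain condition independent of $U$, $W$, and $T$ is obtained, and the least sufficient margin is identified for $W\ge\frac32LT>0$. Finally, back-calculation is shown to need only $U>W$ and the unsaturated gain condition. Back-calculation is a classical device (Åström and Rundqwist, 1989), and only its analysis is claimed as new. The main tool is a comparison of whole half-turns of the discrete trajectory with the continuous-time majorant, valid for every step size.

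Section 2 recalls the controllers and the known conditions. Sections 3 and 4 state the results without and with saturation. Section 5 derives the closed-loop recursions, which Section 6 analyzes. Section 7 compares the conditions numerically, and Section 8 draws conclusions. All lemmas are proven in the appendix.

**Notation:** $\lfloor y\rceil^{1/2}=|y|^{1/2}\operatorname{sign}(y)$ is the signed square root, and $\operatorname{sat}_M(y)$ is the point of $[-M,M]$ closest to $y$. The smallest integer not below $y$ is $\lceil y\rceil$.

## 2 Motivation and Problem Statement

### 2.1 Sampled Plant and Control Objective

Consider the scalar plant

$$\dot x=u+w,\qquad u(t)=u_k\quad\text{for }t\in[kT,(k+1)T),\tag{1}$$

with $T>0$. The disturbance $w$ is called *admissible* if it is Lipschitz with constant $L\ge0$ and satisfies $|w|\le W$, where $W\in[0,\infty]$. Let $x_k=x(kT)$, and let $w_k$ be the mean of $w$ on $[kT,(k+1)T]$. Then

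$$x_{k+1}=x_k+T(u_k+w_k).\tag{2}$$

Suppose that $W\ge\frac32LT$. Then, for every causal controller, initial state, and $K$, some admissible disturbance yields $\sup_{k\ge K}|x_k|\ge LT^2$ (Seeber and Andritsch, 2025, Proposition 2.1). This motivates the following terms for controllers with a scalar state $v_k$.

**Definition 2.1.** A controller is *optimally accurate* if, for all $x_0,v_0\in\mathbb R$ and every admissible disturbance, there is an integer $K$ with $|x(t)|\le LT^2$ for all $t\ge KT$. It *reaches the sliding mode* if $K$ can be chosen such that, in addition, $v_k=-w_{k-2}$ and $x_k=T(w_{k-1}-w_{k-2})$ for all $k\ge K$.

### 2.2 Known Condition without Saturation

Throughout, $k_1,k_2>0$. With $\lambda=k_2-k_1^2/4$, define

$$\hat u_k=v_k-\varphi(x_k),\qquad \varphi(x)=\begin{cases}2x/T&|x|\le k_2T^2\\ \big(2\lambda T+k_1\sqrt{|x|-\lambda T^2}\big)\operatorname{sign}(x)&|x|>k_2T^2.\end{cases}\tag{3}$$

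The implicit STC is

$$u_k=\hat u_k,\qquad v_{k+1}=v_k-\operatorname{sat}_{k_2T}(x_k/T).\tag{4}$$

By Seeber and Andritsch (2025, Theorem 3.4), it reaches the sliding mode for $W=\infty$ if

$$k_2>L,\qquad k_1>\sqrt{k_2+L}.\tag{5}$$

### 2.3 Known Condition with Saturation

For a finite input bound $U>0$, the implicit conditioned STC is

$$u_k=\operatorname{sat}_U(\hat u_k),\qquad v_{k+1}=v_k-\operatorname{sat}_{k_2T}\Big(\frac{v_k-u_k}{2}\Big).\tag{6}$$

By Seeber and Andritsch (2025, Theorem 4.4), it reaches the sliding mode if

$$k_2>L,\qquad U>W+k_2T,\qquad k_1^2>2k_2\frac{U+W}{U-W-k_2T}.\tag{7}$$

The problem addressed here is how far (5) and (7) can be weakened.

## 3 Exact Gain Condition without Actuator Saturation

For $s>-1$, define

$$\Phi(s)=\exp\int_0^\infty\frac{s\,\mathrm dr}{r^2+2sr+1}.\tag{8}$$

The exponent equals $s\arccos(s)/\sqrt{1-s^2}$ for $|s|<1$, and $s\operatorname{arcosh}(s)/\sqrt{s^2-1}$ for $s>1$. The integrand increases strictly with $s$. Hence $\Phi$ is continuous and strictly increasing, with $\Phi(0)=1$ and $\Phi(s)\to0$ as $s\to-1$.

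For $k_2>L$, abbreviate $a=k_2-L$ and $b=k_2+L$. By these properties, the equation

$$\sqrt a\;\Phi\Big(\frac{\kappa}{\sqrt{8a}}\Big)=\sqrt b\;\Phi\Big(-\frac{\kappa}{\sqrt{8b}}\Big)\tag{9}$$

has exactly one solution $\kappa\in[0,\sqrt{8b})$. It is denoted by $k_1^*$ and depends only on $k_2$ and $L$. The next two statements are proven in Section 6.1.

**Theorem 3.1.** *Let $L\ge0$, $T>0$, and $W=\infty$. For the plant (1) with the controller (4), the following are equivalent:*

- *(a) the controller reaches the sliding mode;*
- *(b) the controller is optimally accurate;*
- *(c) $k_2>L$ and $k_1\ge k_1^*$.*

*If $k_2>L$ and $k_1<k_1^*$, then some periodic admissible disturbance admits a periodic solution with $|x_k|\ge k_2T^2$ for all $k$.*

**Corollary 3.2.** *For $k_2>L$, one has $k_1^*\le L\sqrt{2/k_2}$. In particular, (4) reaches the sliding mode if $k_2>L$ and $k_1^2k_2\ge2L^2$.*

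**Remark 3.3.** Since $2L^2/k_2<k_2+L$, the corollary already improves (5) for every $k_2>L$. The ratio of the new bound to the old one tends to zero as $k_2/L\to\infty$.

**Remark 3.4.** Equation (9) says that the majorant trajectory of Levant (1998) is closed. Thus $k_1^*$ is the known continuous-time threshold (Seeber and Horn, 2018; Fomichev and Vysotskii, 2023). For $L>0$ and $k_1=k_1^*$, the continuous-time loop has periodic solutions, while the sampled loop still converges. The closed majorant does not bound a convex set, so this does not follow from the usual convexity argument.

## 4 Gain Conditions and Margins with Actuator Saturation

The first two results concern the unchanged controller (6). They are proven in Section 6.2.

**Theorem 4.1.** *Let $L,W\in[0,\infty)$, $T>0$, $k_2>L$, and $U>W+\frac34LT$. Suppose that at least one of the following holds:*

- *(i) $k_1\ge2\sqrt L$;*
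- *(ii) $U>W+k_2T$ and $\displaystyle k_1^2\ge2L+\frac{2k_2^2T}{U-W-k_2T}$.*

*Then the controller (6) reaches the sliding mode for the plant (1).*

**Remark 4.2.** The last inequality in (7) can be written as $k_1^2>2k_2+2k_2(2W+k_2T)/(U-W-k_2T)$. Hence (7) implies (ii), and Theorem 4.1 contains the earlier theorem. Condition (i) does not involve $k_2$, $U$, $W$, or $T$. Neither (i) nor (ii) is claimed to be necessary.

The factor $\frac34$ in the margin is sharp.

**Proposition 4.3.** *Let $k_2>L>0$, $T>0$, $W\ge\frac32LT$, and $W<U<W+\frac34LT$. There is a periodic admissible disturbance such that, for every $k_1>0$ and every initial state, the loop (1), (6) has $|x_k|>LT^2$ for infinitely many $k$.*

This obstruction is caused by the conditioning. To remove it, add the clipped part of the input to the controller state of (4):

$$u_k=\operatorname{sat}_U(\hat u_k),\qquad v_{k+1}=v_k-\operatorname{sat}_{k_2T}(x_k/T)+u_k-\hat u_k.\tag{10}$$

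This is back-calculation with a one-step reset. The new state equals $u_k+\varphi(x_k)-\operatorname{sat}_{k_2T}(x_k/T)$. It depends only on the applied input and the current sample, so it cannot wind up. The following theorem is proven in Section 6.1.

**Theorem 4.4.** *Let $L,W\in[0,\infty)$, $T>0$, and $k_2>L$.*

- *(a) If $U>W$ and $k_1\ge k_1^*$, then (10) is optimally accurate for the plant (1). If also $U\ge W+\frac34LT$, it reaches the sliding mode.*
- *(b) If $U\le W$, no controller with $|u_k|\le U$ is optimally accurate.*
- *(c) If $k_1<k_1^*$, then neither (6) nor (10) is optimally accurate when $U$ and $W$ are both sufficiently large.*

**Remark 4.5.** For $k_2>L$, the controller (10) is therefore optimally accurate for all pairs $U>W$ if and only if $k_1\ge k_1^*$. For an individual pair, smaller gains are not ruled out.

## 5 Derivation of the Closed-Loop Recursions

Divide $x$ by $T^2$, and divide $t,u,v,w,U,W$ by $T$. This leaves $L,k_1,k_2$ unchanged, so $T=1$ is assumed in all proofs. All three loops are invariant under a simultaneous sign change of $x,u,v,w$. Statements about positive values thus have mirrored versions, which are used without further comment. Set

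$$\epsilon=U-W,\qquad \delta_k=w_{k-1}-w_{k-2}\in[-L,L],\qquad \nu_k=u_k-\hat u_k.$$

For finite $U>W$, (2) gives

$$\nu_k>0\ \Longrightarrow\ u_k=-U\ \Longrightarrow\ x_{k+1}\le x_k-\epsilon.\tag{11}$$

Let $R$ be the inverse of $z\mapsto z+k_1\lfloor z\rceil^{1/2}$, and put $\sigma(x)=\operatorname{sat}_{k_2}(x)$ and $\zeta(x)=R(x-\sigma(x))$. Both $R$ and $\zeta$ are odd, nondecreasing, and Lipschitz with constant one. Moreover, $\zeta(x)>0$ if and only if $x>k_2$. Solving the quadratic equation for $|\zeta(x)|^{1/2}$ shows

$$x=\zeta(x)+k_1\lfloor\zeta(x)\rceil^{1/2}+\sigma(x),\qquad \varphi(x)=k_1\lfloor\zeta(x)\rceil^{1/2}+2\sigma(x).\tag{12}$$

Two facts about the plant are needed.

**Lemma 5.1.** *For every admissible disturbance and $k\ge2$:*

- *(a) $|2w_{k-1}-w_{k-2}|\le W+\frac34L$.*
- *(b) If $W\le U\le\infty$, $|x_k|\le L$, and $u_k=\operatorname{sat}_U(-x_k-w_{k-1})$, then $|x(t)|\le L$ on $[k,k+1]$.*

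The variables $z_k,q_k$ below adapt those of Seeber and Andritsch (2025), with the index shifted by one.

### 5.1 Unsaturated Input and Back-Calculation

The controller (4) is the case $U=\infty$ of (10). In that case $\nu_k=0$, and $W=\infty$ is allowed.

**Lemma 5.2.** *Consider (10) with $k_2>L$ and either $U>W$ or $U=\infty$. Define*

$$z_k=\zeta(x_k),\qquad d_k=k_1\lfloor z_k\rceil^{1/2},\qquad q_k=v_k-\sigma(x_k)+w_{k-1}.$$

*Then, for $k\ge2$,*

$$z_k=z_{k-1}+q_k-d_k,\tag{13}$$

$$q_k=q_{k-1}-\sigma(x_k)+\delta_k+\nu_{k-1},\tag{14}$$

$$\hat u_k=z_k-z_{k-1}-\sigma(x_k)-w_{k-1}.\tag{15}$$

*Furthermore:*

- *(a) $z_k>\max\{z_{k-1},0\}$ implies $q_k\le q_{k-1}-a$.*
- *(b) $z_{k-1}>0$ implies $q_k\ge q_{k-1}-b$.*

### 5.2 Conditioning

Step $k$ is called *free* if $\nu_k=0$ and *saturated* otherwise.

**Lemma 5.3.** *Consider (6) with $U>W$. Then $|v_k|\le U$ for all large $k$. Define*

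$$\Delta_k=v_k-v_{k+1},\qquad e_k=U-w_{k-1}\ge\epsilon,$$

$$z_k=x_k+u_k-v_{k+1},\qquad q_k=v_{k+1}+w_{k-1},\qquad d_k=v_k-u_k-2\Delta_k.$$

*For all large $k$, (13) holds together with*

$$q_k=q_{k-1}-\Delta_k+\delta_k,\qquad |\Delta_k|\le k_2,\qquad\delta_k=e_{k-1}-e_k,\tag{16}$$

*and the following statements are true.*

- *(a) In a free step, $z_k=\zeta(x_k)$, $d_k=k_1\lfloor z_k\rceil^{1/2}$, and $\Delta_k=\sigma(x_k)$.*
- *(b) If $\nu_k>0$, then $x_k,z_k>0$, $d_k,\Delta_k\ge0$, and $z_k-z_{k-1}=\Delta_k-e_k$.*
- *(c) If $z_j,\dots,z_l>0$ and step $l$ is free, then $\Delta_j=\dots=\Delta_l=k_2$.*

## 6 Stability Analysis

In both recursions, $d_kz_k\ge0$, and $d_k=0$ whenever $z_k=0$. Finitely many initial indices are discarded, so that the lemmas of Section 5 apply throughout. The analysis follows the value of $q$ from one half-turn to the next.

**Definition 6.1.** An index $m$ is a *positive start* if $z_m\le0<z_{m+1}$, and a *negative start* if $z_m\ge0>z_{m+1}$.

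**Lemma 6.2.** *Let (13) hold with $d_k$ as just described. Suppose that $q_m>0$ at positive starts, that $q_m<0$ at negative starts, and that $z_k$ is neither eventually positive nor eventually negative.*

- *(a) If $m$ is a positive start and $n$ is the next start, then $n$ is negative, $z_k>0$ for $m<k<n$, and $z_n\ge0$.*
- *(b) If there are finitely many starts, then $z_k=q_k=0$ for all large $k$.*

It remains to verify these hypotheses and to show that $|q|$ decreases enough between starts.

### 6.1 Unsaturated Input and Back-Calculation

The first lemma describes the arcs of the continuous-time majorant. Its proof uses the familiar linearization in the square root of the sliding variable, cf. Moreno and Osorio (2012).

**Lemma 6.3.** *Let $c,p>0$ and $\gamma>-\sqrt{8c}$, and set $H=H(c,\gamma)=\big[\sqrt{2c}\,\Phi(\gamma/\sqrt{8c})\big]^{-1}$. There are $t^*>0$ and a strictly increasing $Y\in C^1[0,t^*]$ with*

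$$\dot Y=p-ct-\gamma\sqrt Y,\qquad Y(0)=0,\qquad\dot Y(t^*)=0,\tag{17}$$

*such that $\sqrt Y$ is concave and $\sqrt{Y(t^*)}=pH$. In particular, $ct^*=p(1-\gamma H)$, so $\gamma H<1$. Moreover, $2cH^2+\gamma H\le1$ for $\gamma\ge0$, and $2cH^2+\gamma H\ge1$ for $\gamma\le0$.*

With this notation, (9) reads

$$H(a,k_1^*)=H(b,-k_1^*)=:H_*,\qquad\text{and}\qquad k_1^*H_*<1.\tag{18}$$

The next two lemmas compare the discrete peak of a half-turn with that of the majorant. The first treats the rising part in forward time.

**Lemma 6.4.** *Let $a,p>0$, $\kappa\ge0$, $z_0\le0$, and $z_1,\dots,z_M\ge0$ with $M\ge1$. If $z_j+\kappa\sqrt{z_j}\le z_{j-1}+p-a(j-\frac12)$ for $1\le j\le M$, then $\sqrt{z_M}\le pH(a,\kappa)$.*

The second treats the falling part in backward time, where the scheme becomes explicit. This is the key estimate. Individual steps can be worse than in continuous time, but the arc as a whole is not.

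**Lemma 6.5.** *Let $b>0$, $0\le\kappa<\sqrt{8b}$, and $B=H(b,-\kappa)$, and suppose that $\kappa B\le1$. For $p>0$, consider*

$$X_0=0,\qquad X_{i+1}=X_i+p-bi+\kappa\sqrt{X_i}.\tag{19}$$

*There is $N\ge1$ such that $X_1,\dots,X_N>0$ and $X_N\ge B^2p^2$.*

Combining the two bounds gives convergence. A separate construction gives the converse.

**Lemma 6.6.** *In the setting of Lemma 5.2, let $k_1\ge k_1^*$. Then consecutive starts $m<n$ satisfy $|q_n|\le|q_m|-a/2$, and $z_k=q_k=0$ for all large $k$.*

**Lemma 6.7.** *Let $k_2>L$ and $0<k_1<k_1^*$. There are a periodic disturbance with Lipschitz constant at most $L$ and a periodic solution of (2), (4) with $|x_k|\ge k_2$ for all $k$.*

**Proof of Theorem 3.1.** Assume (c). By Lemma 6.6, $z_k=q_k=0$ for large $k$. Then (12) and (14) give $x_k=\sigma(x_k)=\delta_k$, and $q_k=0$ gives $v_k=x_k-w_{k-1}=-w_{k-2}$. By (15), $u_k=-x_k-w_{k-1}$, so Lemma 5.1(b) bounds $x$ between the samples. This proves (a), which implies (b).

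Now suppose that (c) fails. If $k_2\le L$, take $w(t)=k_2t$ and any $\bar x>L$. Then $x_k=\bar x$, $v_k=\varphi(\bar x)-w_k$ is a solution, and (b) fails. If $k_2>L$ and $k_1<k_1^*$, Lemma 6.7 refutes (b) and proves the last assertion. ∎

**Proof of Corollary 3.2.** Let $\kappa=k_1^*$. Lemma 6.3 and (18) give $2aH_*^2\le1-\kappa H_*$ and $2bH_*^2\ge1+\kappa H_*$. Subtraction yields $\kappa\le2LH_*$. Eliminating $H_*^2$ yields $a(1+\kappa H_*)\le b(1-\kappa H_*)$, that is, $\kappa H_*\le L/k_2$. Hence $\kappa^2\le2L\kappa H_*\le2L^2/k_2$. ∎

**Proof of Theorem 4.4.** For (a), Lemma 6.6 and (12), (14), (15) show for large $k$ that

$$x_k=\delta_k+\nu_{k-1},\qquad \hat u_k=-x_k-w_{k-1}=-(2w_{k-1}-w_{k-2})-\nu_{k-1}.$$

If $\nu_{k-1}=0$, then $|x_k|\le L$. If $\nu_{k-1}>0$, then $-L\le x_k\le x_{k-1}-\epsilon$ by (11). In every case, therefore,

$$|x_k|\le\max\{L,|x_{k-1}|-\epsilon\}.$$

So $|x_k|\le L$ for all large $k$, and Lemma 5.1(b) gives optimal accuracy.

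Let $U\ge W+\frac34L$ in addition. By Lemma 5.1(a), $\nu_{k-1}\ge0$ implies $\hat u_k\le U$, that is, $\nu_k\ge0$. Together with the mirrored statement, this shows that $\nu_k$ cannot change sign and stays zero once it vanishes. It cannot remain nonzero forever, by (11) and the boundedness of $x_k$. Thus eventually $x_k=\delta_k$ and $v_k=x_k-w_{k-1}=-w_{k-2}$.

For (b), take $w\equiv U$ and $x_0>L$. Then $x$ never decreases.

For (c), the disturbance and the input in Lemma 6.7 are bounded. For large $W$ and $U$, the disturbance is admissible and the input never saturates. Along this solution, (6) and (10) coincide with (4), because (12) implies $\operatorname{sat}_{k_2}(\varphi(x)/2)=\sigma(x)$. ∎

### 6.2 Conditioning

Under conditioning, $z_k$ may increase during saturated steps when $\epsilon<k_2$. The sum $y_k=z_k+q_k$ does not. Let $\rho=\epsilon-\frac34L>0$. By (16) and Lemmas 5.3(b) and 5.1(a), a saturated step with $z_k>0$ satisfies

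$$y_k-y_{k-1}=e_{k-1}-2e_k=-U+2w_{k-1}-w_{k-2}\le-\rho.\tag{20}$$

A free step with $0<z_k\le z_{k-1}$ satisfies

$$y_k-y_{k-1}\le e_{k-1}-e_k-k_2<0.\tag{21}$$

These estimates replace the condition $\epsilon>k_2$ of the earlier analysis.

**Lemma 6.8.** *Under the assumptions of Theorem 4.1, the hypotheses of Lemma 6.2 hold. Consecutive starts $m<n$ satisfy*

$$q_n^2+b|q_n|\le q_m^2+b|q_m|-b\min\{a,\rho\}$$

*in case (i), and $q_n^2\le q_m^2-a^2$ in case (ii).*

**Proof of Theorem 4.1.** By Lemma 6.8, there are finitely many starts. Hence $z_k=q_k=0$ for large $k$ by Lemma 6.2. These steps are free by Lemma 5.3(b). Lemma 5.3(a), (12), and (16) give $x_k=\Delta_k=\delta_k$. The definitions of $q_k$ and $z_k$ give $v_{k+1}=-w_{k-1}$ and $u_k=-x_k-w_{k-1}$. Lemma 5.1(b) completes the proof. ∎

**Proof of Proposition 4.3.** Consider the disturbance with period 7 given by

$$w(t)=W-L\min\big\{3,\operatorname{dist}\big(t,[\tfrac12,1]+7\mathbb Z\big)\big\}.$$

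It is admissible because $W\ge\frac32L$. Its means are as follows.

| $k$ mod 7 | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| $(W-w_k)/L$ | $2$ | $1$ | $1/8$ | $1/2$ | $3/2$ | $5/2$ |

Suppose that $|x_k|\le L$ for all large $k$. By Lemma 5.3, also $|v_k|\le U$ for large $k$. Shift the index by a large multiple of 7, so that both bounds hold for all indices used below.

Then $\hat u_k=v_k-2x_k$ and $|v_k-u_k|\le2L<2k_2$. Hence $v_{k+1}=v_k-x_k+\nu_k/2$, and (2) gives $x_{k+1}=v_{k+1}+w_k+\nu_k/2$. Eliminating $v$ yields

$$x_{k+1}=w_k-w_{k-1}+\nu_k-\tfrac12\nu_{k-1},\tag{22}$$

$$u_k=-2w_{k-1}+w_{k-2}+\nu_k-\tfrac32\nu_{k-1}+\tfrac12\nu_{k-2}.\tag{23}$$

Next, $|u_k+w_k|=|x_{k+1}-x_k|\le2L$. This excludes $u_{-2}=-U$, $u_3=-U$, and $u_0=U$. So $\nu_{-2}\le0$, $\nu_3\le0$, and $\nu_0\ge0$.

By (22), $x_0\le L$ implies $\nu_{-1}\le\nu_{-2}/2\le0$. Likewise, $x_4\ge-L$ implies $\nu_2\le2\nu_3\le0$, and $x_3\ge-L$ implies $\nu_1\le2\nu_2\le0$. Now (23) gives

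$$u_1\le-2w_0+w_{-1}=-W-\tfrac34L<-U,$$

which is impossible. ∎

## 7 Numerical Comparison

The entries below are rounded evaluations of the stated formulas and are not used in any proof. The first table lists the lower bounds on $k_1$ without saturation, for $L=1$.

| $k_2$ | Condition (5) | Corollary 3.2 | Exact value $k_1^*$ |
|---|---|---|---|
| 1.1 | 1.449 | 1.348 | 0.991 |
| 2 | 1.732 | 1.000 | 0.656 |
| 10 | 3.317 | 0.447 | 0.285 |

The second table lists the bounds with saturation. It uses the values $L=5$, $k_2=10$, $T=0.01$, and $U=1.5$ from the example of Seeber and Andritsch (2025), where $W=0.25$.

| $W$ | Controller (6), condition (7) | Controller (6), Theorem 4.1 | Controller (10), Theorem 4.4 |
|---|---|---|---|
| 0.25 | 5.52 | 3.43 | 1.47 |
| 1.35 | 33.76 | 4.47 | 1.47 |
| 1.45 | not applicable | 4.47 | 1.47 |
| 1.49 | not applicable | no gain suffices (Proposition 4.3) | 1.47 |

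## 8 Conclusion

The gains for which the unsaturated implicit STC attains the accuracy $LT^2$ were characterized exactly, for every sampling time. For the conditioned controller, the known conditions were relaxed, and the margin $\frac34LT$ was shown to be sharp when $W\ge\frac32LT>0$. With back-calculation, every positive margin suffices under the unsaturated gain condition. The exact gain region of the conditioned controller and its behavior at $U=W+\frac34LT$ are not determined here.

## Appendix A Proofs

### A.1 Proof of Lemma 5.1

For (a), $2w_{k-1}$ is the sum of the means of $w$ over the two halves of $[k-1,k]$. The second mean has modulus at most $W$. The first differs from $w_{k-2}$ by at most

$$\int_0^1|w(k-1+s/2)-w(k-2+s)|\,\mathrm ds\le L\int_0^1(1-s/2)\,\mathrm ds=\tfrac34L.$$

For (b), note that $|w(k+s)-w_{k-1}|\le L(s+\frac12)$ for $s\ge0$. The unclipped input $-x_k-w_{k-1}$ gives, for $\theta\in[0,1]$,

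$$|x(k+\theta)|\le(1-\theta)|x_k|+L(\theta^2+\theta)/2\le L.$$

If the input is clipped to $-U$, then $x$ is nonincreasing and lies above the unclipped response. It thus stays in $[-L,L]$. Clipping to $U$ is symmetric. ∎

### A.2 Proof of Lemma 5.2

By (10) and (12), $u_k=v_{k+1}-d_k-\sigma(x_k)$. Hence $x_{k+1}=z_k+v_{k+1}+w_k$, and so $z_k+d_k=x_k-\sigma(x_k)=z_{k-1}+q_k$ for $k\ge1$. This is (13). Equation (14) is the update of $v$. Equation (15) follows, also for $k\ge1$, from (13) and $\hat u_k=v_k-d_k-2\sigma(x_k)$.

For (a), $z_k>z_{k-1}$ implies $x_k>x_{k-1}$, so $\nu_{k-1}\le0$ by (11). Also $\sigma(x_k)=k_2$, and (14) gives the claim.

For (b), it suffices by (14) to show that $x_j\ge0$ implies $\nu_j\ge0$ for $j\ge1$. This is trivial for $U=\infty$. Otherwise, use (15) with $\sigma(x_j)\ge0$. If $x_j\le x_{j-1}$, then $\hat u_j\le-w_{j-1}<U$. If $x_j>x_{j-1}$, then $z_j-z_{j-1}\le x_j-x_{j-1}=u_{j-1}+w_{j-1}$, so $\hat u_j\le u_{j-1}\le U$. In both cases $\nu_j\ge0$. ∎

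### A.3 Proof of Lemma 5.3

The value $v_{k+1}$ lies between $v_k$ and $u_k$. Hence $[-U,U]$ is invariant and cannot be jumped over. Suppose that $v_k>U$ for all $k$. Then $v_k$ decreases and converges, so $v_k-u_k\to0$ and $u_k\to U$. Since $U>W$, it follows that $x_k\to\infty$ and $\hat u_k\to-\infty$, a contradiction. The case $v_k<-U$ is symmetric.

By (2), $x_k=z_{k-1}+v_k+w_{k-1}$. Therefore

$$z_k-z_{k-1}=u_k+w_{k-1}+\Delta_k=q_k-d_k,$$

which is (13). Equation (16) is immediate. Item (a) follows from (12) and $\operatorname{sat}_{k_2}(\varphi(x)/2)=\sigma(x)$.

For (b), $u_k=-U$ gives the stated increment of $z$. Put $g=v_k+U$. Then $0\le g<\varphi(x_k)$, so $x_k>0$. Also $\Delta_k=\min\{k_2,g/2\}\ge0$ and $d_k=g-2\Delta_k\ge0$. Finally, $z_k=x_k-g+\operatorname{sat}_{k_2}(g/2)$. This expression decreases strictly in $g$ and equals $\zeta(x_k)\ge0$ at $g=\varphi(x_k)$. Hence $z_k>0$.

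For (c), free steps with $z_k>0$ have $\Delta_k=k_2$. By (a) and (b), $v_j\ge\dots\ge v_l$, and $v_l+U\ge v_l-u_l=\varphi(x_l)>2k_2$. So the saturated steps between $j$ and $l$ have $g>2k_2$, and hence $\Delta_k=k_2$ as well. ∎

### A.4 Proof of Lemma 6.2

Let $l>m$ be the first index with $z_l\le0$. If $z_l<0$, then $n=l-1$ has the stated properties. If $z_l=0$, then $q_l=-z_{l-1}<0$ by (13). So $l$ is not a positive start, and $z_{l+1}\le0$. If $z_{l+1}<0$, then $n=l$ has the stated properties. Otherwise $z_{l+1}=q_{l+1}=0$. Then $l+1$ is not a start, and induction shows that $z$ and $q$ remain zero. This proves (a).

Once there are no further starts, $z_k$ can neither change sign nor leave zero. By assumption it reaches zero. Then (13) gives $q_k=0$, proving (b). ∎

### A.5 Proof of Lemma 6.3

Let primes denote derivatives with respect to an auxiliary time $\tau$, and solve

$$\eta'=f,\qquad f'=-2c\eta-\gamma f,\qquad\eta(0)=0,\quad f(0)=p.$$

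The ratio $r=f/\eta$ obeys $r'=-(r^2+\gamma r+2c)$. The bracket is positive for $r\ge0$ because $\gamma>-\sqrt{8c}$. Thus $r$ decreases from $+\infty$ to $0$ in the time $\tau^*=\int_0^\infty(r^2+\gamma r+2c)^{-1}\mathrm dr$.

The form $Q=f^2+\gamma f\eta+2c\eta^2$ satisfies $Q'=-\gamma Q$. Hence $2c\,\eta(\tau^*)^2=p^2e^{-\gamma\tau^*}$. Rescaling $r$ by $\sqrt{2c}$ in the integral gives $e^{\gamma\tau^*/2}=\Phi(\gamma/\sqrt{8c})$, so $\eta(\tau^*)=pH$.

Now set $t=2\int_0^\tau\eta$ and $Y=\eta^2$. Then $\dot Y=f$ and $f+\gamma\eta=p-ct$, which proves (17). Since $\dot\eta=r/2$ decreases, $\sqrt Y$ is concave.

For the last assertion, take $p=1$. The derivative of $(1-ct)^2+2cY$ is $-2c\gamma\eta$, so

$$\gamma^2H^2+2cH^2=1-2c\gamma\int_0^{t^*}\eta\,\mathrm dt.$$

Concavity gives $2c\int_0^{t^*}\eta\,\mathrm dt\ge cHt^*=H(1-\gamma H)$. Inserting this proves both inequalities. ∎

### A.6 Proof of Lemma 6.4

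Take $Y$ from Lemma 6.3 with $c=a$ and $\gamma=\kappa$, and keep it constant after $t^*$. Then $Y$ is nondecreasing and $\dot Y\ge p-at-\kappa\sqrt Y$ for all $t\ge0$. Integration over $[j-1,j]$ gives

$$Y(j)+\kappa\sqrt{Y(j)}\ge Y(j-1)+p-a(j-\tfrac12).$$

By induction, $z_j\le Y(j)\le p^2H(a,\kappa)^2$. ∎

### A.7 Proof of Lemma 6.5

Dividing $X_i$ and $p$ by $b$, and $\kappa$ by $\sqrt b$, reduces the claim to $b=1$. The product $\kappa B$ is unchanged by this scaling and increases with $\kappa$. At $\kappa^2=2/3$, it equals

$$\frac1{\sqrt3}\exp\frac{\arccos(-1/\sqrt{12})}{\sqrt{11}}>1,$$

because the exponent exceeds $1.85/3.32>0.55>\frac12\ln3$. Therefore $\kappa^2<2/3$.

*Step 1: peaks at integer times.* Let $N\ge1$ be an integer and $p=p_N:=N/(1+\kappa B)$. Take $Y=\eta^2$ from Lemma 6.3 with $c=1$ and $\gamma=-\kappa$. Then $t^*=N$ and $Y(N)=B^2p^2$. Since $\kappa B\le1$,

$$\kappa\eta(t)\le\kappa Bp\le N/2\qquad\text{on }[0,N].\tag{24}$$

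Let $J=\int_0^{1/2}\eta\,\mathrm dt$. If $Y(t)\le Ct$ on $[0,\frac12]$, then $J\le\sqrt{C/18}$. One may take $C=N$, because $\dot Y\le p+\kappa Bp=N$. One may also take $C=Y(1)+\frac12$, because $Y+t^2/2$ has the nondecreasing derivative $p+\kappa\eta$ and is thus convex. Consequently,

$$J\le\sqrt{N/18},\qquad J\le\frac{\eta(1)}4+\frac16.\tag{25}$$

Concavity and monotonicity of $\eta$ give $\int_0^i\eta\,\mathrm dt\le J+\sum_{j=1}^{i-1}\eta(j)+\eta(i)/2$ for $1\le i\le N$. Integrate (17), sum (19), and subtract. Provided that $X_1,\dots,X_{i-1}\ge0$, this yields

$$Y(i)-X_i\le\kappa J+\frac{\kappa\eta(i)}2-\frac i2+\kappa\sum_{j=1}^{i-1}\big(\eta(j)-\sqrt{X_j}\big).\tag{26}$$

Put $\beta_i=\kappa\big(\frac38-\frac i{4N}\big)$. For $1\le i\le N$, one has $\beta_i\ge0$, $\kappa\beta_i\le\frac14$, and $\beta_i^2\le\frac3{32}<\frac14-\frac\kappa6$. It is shown by induction that

$$X_i\ge(\eta(i)-\beta_i)^2,\qquad1\le i\le N.\tag{27}$$

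Suppose that (27) holds for all smaller indices, which is vacuous for $i=1$. Then $\eta(j)-\sqrt{X_j}\le\beta_j$ for $j<i$. Using the second bound in (25) with $\eta(1)\le\eta(i)$, and then (24), one obtains from (26)

$$\begin{aligned}Y(i)-X_i&\le\frac34\kappa\eta(i)+\frac\kappa6-\frac i2+\frac{i-1}4\\&=\frac34\kappa\eta(i)-\frac i4-\Big(\frac14-\frac\kappa6\Big)\\&\le\frac34\kappa\eta(i)-\frac{i\kappa\eta(i)}{2N}-\beta_i^2=2\beta_i\eta(i)-\beta_i^2.\end{aligned}$$

This is (27).

Now use (26) once more, with $i=N$. Since $\kappa\sum_{j=1}^{N-1}\beta_j=\kappa^2(N-1)/4\le(N-1)/6$, the bound (24) and the first bound in (25) give

$$Y(N)-X_N\le\sqrt{\frac N{18}}-\frac N4+\frac{N-1}6=\frac{2\sqrt{2N}-(N+2)}{12}\le0.$$

Thus $X_N\ge B^2p^2$. It follows that $X_{N+1}-X_N\ge p-N+\kappa Bp=0$. Hence, at $p=p_N$,

$$X_1,\dots,X_N\ge0,\qquad X_{N+1}\ge X_N\ge B^2p_N^2.\tag{28}$$

This also holds for $N=0$ with $p_0=0$.

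*Step 2: arbitrary $p$.* Choose $N\ge1$ with $p\in(p_{N-1},p_N]$. By (28), $X_1,\dots,X_N$ are defined and nonnegative at $p_{N-1}$. Induction in (19) shows that they are strictly increasing, concave functions of $p$ on $[p_{N-1},p_N]$. In particular, they are positive for $p>p_{N-1}$. The concave function $X_N(p)-B^2p^2$ is nonnegative at both endpoints by (28), and hence on the whole interval. ∎

### A.8 Proof of Lemma 6.6

At a positive start $m$, (13) gives $q_{m+1}>0$. Lemma 5.2(a) then gives $q_m>a$.

A run of positive values of $z$ cannot increase again once it has stopped increasing. Indeed, $0<z_k\le z_{k-1}$ gives $q_k\le d_k$. If $z_{k+1}>z_k$, then Lemma 5.2(a) yields $q_{k+1}<q_k\le d_k<d_{k+1}$, contrary to (13).

Suppose that $z_k>0$ for all large $k$. It cannot increase forever, since Lemma 5.2(a) would give $q_k\to-\infty$, while increasing steps have $q_k>0$. So $z_k$ is eventually nonincreasing and converges. By (12) and (13), $x_k$ and $q_k$ converge as well. By (11), $\nu_k=0$ eventually. But then (14) gives $q_k\le q_{k-1}-a$, a contradiction. Thus Lemma 6.2 applies.

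Let $m$ be a positive start, renumbered as $m=0$. Let $n$ be the next start, $p=-q_n>0$, and $\kappa=k_1^*\le k_1$. Let $M$ be the first index at which $z_k$ is maximal on $\{1,\dots,n\}$. Then $z_0<z_1<\dots<z_M$. Lemma 5.2(a) and (13) give

$$z_j+\kappa\sqrt{z_j}\le z_{j-1}+q_0-aj\qquad\text{for }1\le j\le M.$$

By Lemma 6.4, $\sqrt{z_M}\le H_*(q_0-a/2)$.

For $0\le i<n$, Lemma 5.2(b) gives $-q_{n-i}\ge p-bi$. Hence

$$z_{n-i-1}\ge z_{n-i}+p-bi+\kappa\sqrt{z_{n-i}}.$$

Lemma 6.5 applies by (18). Starting from $z_n\ge0$, induction yields $z_{n-i}\ge X_i>0$ for $1\le i\le N$. Since $z_0\le0$, positivity keeps the index $n-i$ above zero throughout this induction. Therefore $\sqrt{z_M}\ge H_*p$.

The two bounds give $p\le q_0-a/2$. So there are finitely many starts, and Lemma 6.2(b) finishes the proof. ∎

### A.9 Proof of Lemma 6.7

Since $k_1<k_1^*$, one has $\mu:=H(a,k_1)/H(b,-k_1)>1$. Take the arcs of Lemma 6.3 with $(c,\gamma,p)=(a,k_1,1)$ and $(b,-k_1,\mu)$. They have the same peak. Follow the first arc forward and then the second backward.

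This gives a $C^1$ solution $Z$ of $\dot Z=g-k_1\sqrt Z$ that starts and ends at zero and is positive in between. The function $g$ is continuous and decreases from $1$ to $-\mu$, first with slope $-a$ and then with slope $-b$. At the time $t_1$ with $g(t_1)=-1$, one has $Z(t_1)>0$. Replace $Z(t)$ and $g(t)$ by $Z(t_1t)/t_1^2$ and $g(t_1t)/t_1$. This preserves the differential equation and the slopes, and gives

$$Z(0)=0<Z(1),\qquad g(1)=-g(0).$$

Define $\omega(t)=g(t)-k_2(\frac12-t)$ on $[0,1]$. It has slopes $\pm L$ and satisfies $\omega(1)=-\omega(0)$. Extend it by $\omega(t+1)=-\omega(t)$.

For an integer $N\ge1$ and $\theta\in[0,1]$, let $w(t)=\theta N\omega(t/N)$. This disturbance is periodic and has Lipschitz constant at most $L$. Define

$$z_0=0,\qquad q_k=k_2(N/2-k)+w_{k-1},\qquad z_k=R(z_{k-1}+q_k)\quad(1\le k\le N).$$

The sequence $q_k$ decreases, and it is negative at the first negative $z_k$. Hence $z_k$ stays negative once it is negative. In other words, $z_N\ge0$ implies $z_1,\dots,z_N\ge0$.

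For $\theta=0$, the inequality $z_N\ge0$ would thus give $z_N\le\sum_{k=1}^Nq_k=-k_2N/2$. So $z_N<0$.

For $\theta=1$, one has $|q_k-Ng(k/N)|\le L/2$. Since $\dot Z$ is uniformly continuous, the values $\tilde z_k=N^2Z(k/N)$ satisfy $\tilde z_k=R(\tilde z_{k-1}+q_k+o(N))$ as $N\to\infty$, uniformly in $k$. As $R$ has Lipschitz constant one, $z_N=N^2Z(1)+o(N^2)$. This is positive for large $N$.

Fix such an $N$. By continuity, some $\theta$ gives $z_N=0$, and then $z_1,\dots,z_N\ge0$. For $1\le k\le N$, set

$$x_k=z_k+k_1\sqrt{z_k}+k_2,\qquad v_k=k_2(N/2+1-k),$$

and extend to all integers by $x_{k+N}=-x_k$ and $v_{k+N}=-v_k$.

For $1\le k\le N$, one has $\sigma(x_k)=k_2$, $\zeta(x_k)=z_k$, and $v_{k+1}=v_k-k_2$, as required by (4). With $u_k=\hat u_k$, (12) gives $x_k+u_k+w_k=z_k+v_{k+1}+w_k$. For $k<N$, this equals $z_k+q_{k+1}+k_2=x_{k+1}$. For $k=N$, it equals $-(q_1+k_2)=-x_1=x_{N+1}$. By symmetry, (2) and (4) hold for all $k$, and $|x_k|\ge k_2$. ∎

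### A.10 Proof of Lemma 6.8

*Hypotheses of Lemma 6.2.* At a positive start $m$, (13) gives $q_{m+1}>0$. If step $m+1$ is free, then $q_m\ge q_{m+1}+a>0$. If it is saturated, (20) gives $q_m\ge y_m\ge y_{m+1}+\rho>0$.

Suppose that $z_k>0$ for all large $k$. Then $v_k$ is eventually nonincreasing, is bounded below, and drops by $k_2$ in each free step. So eventually $\nu_k>0$. By (11), $x_k\to-\infty$, which contradicts Lemma 5.3(b).

*Common estimates.* Let $m=0$ be a positive start, $n$ the next start, and $p=-q_n>0$. Let $M$ be the first index at which $z_k$ is maximal on $\{1,\dots,n\}$. Then $r:=z_M-z_{M-1}>0$ and $q_M\ge r$. Let $l$ be the last free step in $\{1,\dots,M\}$ with $z_l>z_{l-1}$, and set $l=0$ if there is none.

Suppose that $l\ge1$. Then $q_l>d_l=k_1\sqrt{z_l}$. By Lemma 5.3(c), $q_{k-1}\ge q_k+a$ for $1\le k\le l$. These $q_k$ are thus positive, and $q_{k-1}^2-q_k^2\ge2aq_k+a^2$. Summing, and using $\sum_{k=1}^lq_k\ge z_l+d_l$ from (13), gives

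$$2az_l\le q_0^2-q_l^2-a^2-2ad_l.\tag{29}$$

The following inequality is also used. For $P,c>0$ and $I=\lceil P/c\rceil$,

$$2c\sum_{i=0}^{I-1}(P-ci)=P(P+c)+(cI-P)\big(P-c(I-1)\big)\ge P(P+c).\tag{30}$$

All summands are positive. As in Section A.8, positive lower bounds on $z_{n-i}$ keep the backward indices below within $\{1,\dots,n\}$.

*Case (i).* By (13) and (16), $z_{n-i-1}-z_{n-i}\ge-q_{n-i}\ge p-bi$ for $0\le i<n$. With (30), this gives

$$z_M\ge p,\qquad 2bz_M\ge p^2+bp.\tag{31}$$

By (20) and (21), $y$ decreases in each of the steps $l+1,\dots,M$. If $l=0$, step $M$ is saturated. Then $p\le z_M\le y_M\le y_0-\rho\le q_0-\rho$, which implies the claim.

Let $l\ge1$ from now on. Since $4Lz_l\le d_l^2$ and $2b=2a+4L$, (29) yields

$$2bz_l\le q_0^2-(q_l^2-d_l^2)-a^2-2ad_l\le q_0^2-2aq_l.\tag{32}$$

The last step uses $q_l^2-d_l^2+a^2\ge(q_l-d_l)^2+a^2\ge2a(q_l-d_l)$.

It remains to bound the additional rise $h=z_M-z_l$. The claim is

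$$h\le\theta q_l,\qquad\theta=\frac12+\frac ab.\tag{33}$$

This is trivial for $l=M$. Otherwise, let $j\ge1$ be the number of saturated steps among $l+1,\dots,M$. Step $M$ is one of them. Each of them raises $z$ by at most $k_2-\epsilon\le c:=a+L/4$, and the free steps among $l+1,\dots,M$ do not raise it. Hence

$$h\le r+(j-1)c.\tag{34}$$

Moreover, $y_M-y_l\le-(j-1)L/2$. For $j=1$, this holds because $y$ decreases. For $j\ge2$, let $i$ be the first of the saturated steps. Sum (20) and (21) from $i$ to $M$, and use $y_{i-1}\le y_l$, to obtain

$$y_M-y_l\le(e_{i-1}-e_i)-e_M-(j-1)\epsilon\le L-\tfrac34jL\le-\tfrac12(j-1)L.$$

Together with $q_M\ge r$, this gives

$$q_l\ge h+r+(j-1)L/2.\tag{35}$$

If $\theta\ge1$, (33) follows at once. If $\theta<1$, then (34) and (35) give

$$\begin{aligned}\theta q_l-h&\ge(2\theta-1)r+(j-1)\Big(\frac{\theta L}2-(1-\theta)c\Big)\\&=(2\theta-1)r+(j-1)\frac{a^2-aL/4+L^2/2}{2b}\ge0.\end{aligned}$$

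So (33) holds. Combining (31), (32), and (33) with $q_l\le q_0-a$ yields

$$p^2+bp\le2bz_l+2bh\le q_0^2+bq_l\le q_0^2+bq_0-ab.$$

*Case (ii).* Here $\epsilon>k_2$, so saturated steps with $z_k>0$ lower $z$. Thus $l=M$. Since $q_l^2\ge k_1^2z_l$, (29) gives

$$(k_1^2+2a)z_M\le q_0^2-a^2.\tag{36}$$

Put $s_k=v_{k+1}+U\ge0$, so that $q_k=s_k-e_k$. For $1\le k\le n$, the difference $s_k-d_k$ equals $s_k-k_1\sqrt{z_k}$ in a free step and $\Delta_k\le k_2$ in a saturated step. Also $s_{n-i}\le s_n+k_2i$ and $e_{n-i}\ge e_n-Li$. With $\chi=\max\{0,k_2-s_n\}\in[0,k_2]$, (13) therefore gives, for $0\le i<n$,

$$z_{n-i-1}-z_{n-i}\ge p-Li-\max\big\{k_2i-k_1\sqrt{z_{n-i}},\,\chi\big\}.\tag{37}$$

Let $P=p-\chi$. If $\chi>0$, then $P=e_n-k_2\ge\epsilon-k_2$. In either case, $P\ge p(\epsilon-k_2)/\epsilon>0$.

It is shown by induction that

$$z_{n-i}\ge\sum_{j=0}^{i-1}(P-k_2j)\qquad\text{for }0\le i\le\lceil P/k_2\rceil.$$

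This holds for $i=0$. If it holds for some $i<P/k_2$, then $z_{n-i}\ge k_2i^2/2\ge Li^2/2$. Since $k_1^2\ge2L$, it follows that $k_1\sqrt{z_{n-i}}\ge Li$. The maximum in (37) is then at most $ai+\chi$, so the increment is at least $P-k_2i$. This completes the induction.

By (30), $2k_2z_M\ge P(P+k_2)\ge Pp\ge p^2(\epsilon-k_2)/\epsilon$. Condition (ii) is equivalent to $k_1^2+2a\ge2k_2\epsilon/(\epsilon-k_2)$. Hence (36) gives

$$p^2\le\frac{2k_2\epsilon}{\epsilon-k_2}z_M\le(k_1^2+2a)z_M\le q_0^2-a^2.\qquad∎$$

## References

Acary, V., Brogliato, B., 2010. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. Systems & Control Letters 59, 284–293.

Andritsch, B., Watermann, L., Koch, S., Reichhartinger, M., Reger, J., Horn, M., 2024. Modified implicit discretization of the super-twisting controller. IEEE Transactions on Automatic Control 69, 5620–5626.

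Åström, K.J., Rundqwist, L., 1989. Integrator windup and how to avoid it. In: American Control Conference.

Brogliato, B., Polyakov, A., Efimov, D., 2020. The implicit discretization of the super-twisting sliding-mode control algorithm. IEEE Transactions on Automatic Control 65, 3707–3713.

Fomichev, V.V., Vysotskii, A.O., 2023. Stability criterion and sharp estimates for the "super-twisting" algorithm. Differentsial'nye Uravneniya 59(2), 252–256.

Hanus, R., Kinnaert, M., Henrotte, J.-L., 1987. Conditioning technique, a general anti-windup and bumpless transfer method. Automatica 23, 729–739.

Levant, A., 1993. Sliding order and sliding accuracy in sliding mode control. International Journal of Control 58, 1247–1263.

Levant, A., 1998. Robust exact differentiation via sliding mode technique. Automatica 34, 379–384.

Moreno, J.A., Osorio, M., 2012. Strict Lyapunov functions for the super-twisting algorithm. IEEE Transactions on Automatic Control 57, 1035–1040.

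Reichhartinger, M., et al., 2023. Cited as discussed in Seeber and Andritsch (2025, Section 1).

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. Automatica 173, 112027. arXiv:2406.16094.

Seeber, R., Horn, M., 2017. Stability proof for a well-established super-twisting parameter setting. Automatica 84, 241–243.

Seeber, R., Horn, M., 2018. Necessary and sufficient stability criterion for the super-twisting algorithm. In: 15th International Workshop on Variable Structure Systems.

Seeber, R., Reichhartinger, M., 2020. Conditioned super-twisting algorithm for systems with saturated control action. Automatica 116, 108921.

Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026a. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

Zapf, M., Moreno, J.A., Horn, M., 2026b. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656.
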